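\documentclass{amsart}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myprop}{Proposition}[section]
\newtheorem{mycor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{myrem}{Remark}[section]

\newcommand{\E}{\textsf{E}}
\newcommand{\PP}{\textsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\op}{l_{2}\to l_{2}}

\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\begin{document}

\title[Uniform Hanson-Wright Inequalities of Every Order]{Uniform Hanson-Wright Type Deviation Inequalities for Homogeneous Chaoses of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{$\alpha$-subexponential random variable, decoupling, polynomial chaos, uniform Hanson-Wright inequality, restricted isometry property}

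\begin{abstract}
We extend the uniform Hanson-Wright inequality of Krahmer, Mendelson and Rauhut to vector-valued homogeneous multilinear polynomials of any order $d$ in independent symmetric variables with finite moments, and to Wiener chaoses. The only chaining functional in the bound is $\gamma_{2}$ of the random Jacobians, and the constants are polynomial in $d$. The proof rests on a decoupling inequality with constant $C\log^{2}(ed)$, or $2\pi$ for Wiener chaoses. As an application, we prove the restricted isometry property for every matrix of $\alpha$-subexponential monomials of degree at most $d$ in independent symmetric variables of variance one, provided that each row consists of distinct monomials and each variable occurs at most $\kappa$ times in each column. Up to logarithmic factors, $\kappa d^{3}s$ rows suffice for sparsity $s$.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

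Let $A$ be an $m\times n$ matrix and let $\xi$ have independent centered subgaussian entries. The Hanson-Wright inequality (see \cite{RV13}) shows that $\Vert A\xi\Vert_{2}^{2}$ concentrates around its mean. Krahmer, Mendelson and Rauhut \cite{KMR} made this uniform over a family $\cA$ of matrices. For a Rademacher or standard Gaussian vector $\xi$ and $p\ge 1$, their inequality reads
\begin{align}\label{Eq_KMR}
\Big\Vert \sup_{A\in\cA}\big\vert \Vert A\xi\Vert_{2}^{2}-\E\Vert A\xi\Vert_{2}^{2}\big\vert\Big\Vert_{L_{p}}\lesssim \gamma^{(p)}(\cA)\Big(\sup_{A\in\cA}\Vert A\Vert_{F}+\gamma^{(p)}(\cA)\Big),
\end{align}
where
\begin{align*}
\gamma^{(p)}(\cA):=\gamma_{2}(\cA,\Vert\cdot\Vert_{\op})+\sqrt{p}\,\sup_{A\in\cA}\Vert A\Vert_{\op}.
\end{align*}
Direct chaining would produce a $\gamma_{1}$-functional here. Because it is absent, \eqref{Eq_KMR} gives the restricted isometry property (R.I.P.) of partial random circulant matrices with a number of rows nearly linear in the sparsity $s$.

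Dai, Su, Ulyanov and Wang \cite{DSUW} treated independent $\alpha$-subexponential entries with $1\le\alpha\le 2$, using a decoupling inequality that keeps the diagonal. Dai and Su \cite{DS} reached $0<\alpha\le 1$. Their bound contains an additional $\gamma_{\alpha}$-functional and leads to the R.I.P. with about $s^{2/\alpha}\log^{4/\alpha}n$ rows.

All these results concern vectors that are linear in independent variables. Yet a basic source of $\alpha$-subexponential vectors with $\alpha\le1$ is nonlinear: a polynomial of degree $d$ in subgaussian variables is $(2/d)$-subexponential, and a vector of such polynomials has dependent coordinates. We ask whether \eqref{Eq_KMR} survives for these vectors.

Concentration of a single polynomial is well understood \cite{AW,GSS,Latala}, as is that of the norm of a single linear image of a random tensor \cite{BKW,Vershynin}. Recent moment estimates in Banach spaces \cite{BMM,Zhao} apply to suprema, but they are expressed through expected suprema, which are the quantities we need to bound. One may also decouple a polynomial completely and use \eqref{Eq_KMR} in one block of variables at a time. That route involves derivatives of all orders, and the classical decoupling constants \cite{dlPG} are at least exponential in $d$.

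To state our results, write $\xi^{S}=\prod_{k\in S}\xi_{k}$ for $S\subset[n]:=\{1,\dots,n\}$. A \emph{chaos of order $d\ge1$} is a random vector
\begin{align*}
X=\sum_{\vert S\vert=d}a_{S}\xi^{S},\qquad a_{S}\in\R^{m}.
\end{align*}
Let $J_{X}=J_{X}(\xi)$ be the random $m\times n$ matrix whose $k$-th column is
\begin{align*}
\xi_{k}\partial_{k}X=\sum_{S\ni k}a_{S}\xi^{S}.
\end{align*}
A family $\cX$ of chaoses is bounded if its coefficients are. Put
\begin{align*}
M(\cX)=\sup_{X\in\cX}\big(\E\Vert X\Vert_{2}^{2}\big)^{1/2},\qquad \Gamma_{p}(\cX)=\big\Vert \gamma^{(p)}(\{J_{X}:X\in\cX\})\big\Vert_{L_{2p}},\qquad \ell=\log(ed).
\end{align*}

\begin{mytheo}\label{Theo_main}
Let $\xi_{1},\dots,\xi_{n}$ be independent symmetric variables with finite moments of all orders, and let $\cX$ be a bounded family of chaoses of order $d$. Then for $p\ge1$
\begin{align}\label{Eq_main}
\Big\Vert \sup_{X\in\cX}\big\vert \Vert X\Vert_{2}^{2}-\E\Vert X\Vert_{2}^{2}\big\vert\Big\Vert_{L_{p}}\le C\Big(\sqrt{d}\,\ell^{2}M(\cX)\Gamma_{p}(\cX)+d^{2}\ell^{4}\Gamma_{p}^{2}(\cX)\Big),
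\end{align}
where $C$ is universal. In particular, the supremum exceeds $e$ times the right side with probability at most $e^{-p}$.

If the $\xi_{k}$ are only centered, the bound holds with an extra factor $36^{d}$, where $\Gamma_{p}$ is computed after multiplying the $\xi_{k}$ by independent random signs.
\end{mytheo}

For Gaussian variables, multilinearity is not needed and the logarithms disappear.

\begin{mytheo}\label{Theo_Gauss}
Let $g$ be a standard Gaussian vector in $\R^{n}$. Let $\cX$ be a bounded family of $\R^{m}$-valued linear combinations of Hermite polynomials in $g$ of total degree exactly $d$. Then \eqref{Eq_main} holds with $\ell$ replaced by $1$ and $J_{X}$ replaced by the Jacobian $\nabla X(g)$.
\end{mytheo}

The functional $\gamma_{2}$ is evaluated after $\xi$ has been drawn, so the nets may depend on $\xi$. This makes it easy to estimate on convex hulls.

\begin{mycor}\label{Cor_hull}
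Let $X_{1},\dots,X_{N}$ be chaoses of order $d$ in independent symmetric variables with finite moments of all orders, and set $X_{x}=\sum_{a}x_{a}X_{a}$. For $p\ge\log(emnN)$,
\begin{align*}
\Big\Vert\sup_{\Vert x\Vert_{1}\le1}\Big\vert \Vert X_{x}\Vert_{2}-\big(\E\Vert X_{x}\Vert_{2}^{2}\big)^{1/2}\Big\vert\Big\Vert_{L_{p}}\lesssim d\ell^{2}\sqrt{p}\,\log^{3/2}(emn)\Big\Vert\max_{a}\Vert J_{X_{a}}\Vert_{\op}\Big\Vert_{L_{2p}}.
\end{align*}
\end{mycor}

\begin{myrem}\label{Rem_main}
(i) If $d=1$ and $\xi$ is a Rademacher vector, then $J_{A\xi}=A\,\mathrm{diag}(\xi)$, and \eqref{Eq_main} is exactly \eqref{Eq_KMR}.

(ii) There is also a bound in terms of a deterministic metric. Let
$\Vert X\Vert_{*}=\max\{\Vert J_{X}(z)\Vert_{\op}:z\in\{-1,1\}^{n}\}$.
The map $z\mapsto J_{X}(z)$ is $d$-homogeneous and affine in each coordinate, so $\Vert J_{X}(\xi)\Vert_{\op}\le\Vert\xi\Vert_{\infty}^{d}\Vert X\Vert_{*}$. Hence, if $\max_{k}\Vert\xi_{k}\Vert_{\Psi_{\alpha}}\le L$,
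\begin{align*}
\Gamma_{p}(\cX)\le\big(C(\alpha)L(pd+\log n)^{1/\alpha}\big)^{d}\Big(\gamma_{2}(\cX,\Vert\cdot\Vert_{*})+\sqrt{p}\sup_{X\in\cX}\Vert X\Vert_{*}\Big).
\end{align*}

(iii) Homogeneity cannot be dropped, even for centered polynomials of degree two. Let $\varepsilon_{i},\varepsilon'_{ij}$ $(i,j\le b)$ be independent signs, and put
\begin{align*}
X_{u}=b^{-1/2}\big(\varepsilon'_{ij}(\varepsilon_{i}+u_{i})\big)_{i,j\le b},\qquad u\in[-1,1]^{b}.
\end{align*}
Then $\Vert J_{X_{u}}\Vert_{\op}\le3$ and $\Vert J_{X_{u}}-J_{X_{v}}\Vert_{\op}=b^{-1/2}\Vert u-v\Vert_{\infty}$. Thus $\Gamma_{1}\lesssim1$ by Dudley's bound, and $M=\sqrt{2b}$. However, the supremum in \eqref{Eq_main} equals $\sup_{u}\vert2\sum_{i}\varepsilon_{i}u_{i}\vert=2b$.
\end{myrem}

The central step is the decoupling inequality of Proposition \ref{Prop_dec}. Whatever the order, it dominates $\Vert X\Vert_{2}^{2}-\E\Vert X\Vert_{2}^{2}$ by $\langle J_{X}\zeta,J_{X}\zeta'\rangle$, which is only \emph{bilinear} in fresh signs $\zeta,\zeta'$. Its source is the identity
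\begin{align*}
4\,\vert S\setminus S'\vert\,\vert S'\setminus S\vert=\vert S\triangle S'\vert^{2}\qquad\text{when }\vert S\vert=\vert S'\vert,
\end{align*}
which lets us place one derivative on each factor of $\langle X,X\rangle$. The derivatives are exchanged for fresh signs by a Pisier-type inequality \cite{HN,Pisier}. We prove the version we need from the semigroup formula of Ivanisvili, van Handel and Volberg \cite{IVV} and from Markov's polynomial inequality, used on the cube as by Eskenazis and Ivanisvili \cite{EI}. For a related one-block decoupling with constants polynomial in the degree, see O'Donnell and Zhao \cite{OZ}.

Section 2 collects the tools, and Section 3 proves the results above. In Section 4 we establish the R.I.P. for matrices of monomials, possibly of mixed degrees, with distinct entries in each row and bounded overlap in each column.

\section{Preliminaries}

\subsection{Notations}
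We write $\Vert\cdot\Vert_{F}$ and $\Vert\cdot\Vert_{\op}$ for the Frobenius and spectral norms, and $f\lesssim g$ when $f\le Cg$ with a universal constant $C$. A variable $Y$ is $\alpha$-subexponential if
\begin{align*}
\Vert Y\Vert_{\Psi_{\alpha}}=\inf\{t>0:\E\exp(\vert Y/t\vert^{\alpha})\le2\}<\infty.
\end{align*}
In this case $\Vert Y\Vert_{L_{p}}\le C(\alpha)p^{1/\alpha}\Vert Y\Vert_{\Psi_{\alpha}}$. For $Y$ with values in a Banach space $E$, we set $\Vert Y\Vert_{L_{p}}=(\E\Vert Y\Vert_{E}^{p})^{1/p}$. The letters $\varepsilon,\tau,\zeta,\zeta'$ denote independent Rademacher vectors in $\R^{n}$.

Talagrand's functional of a metric space $T$ is
\begin{align*}
\gamma_{2}(T)=\inf\sup_{t\in T}\sum_{r\ge0}2^{r/2}\mathrm{dist}(t,T_{r}),
\end{align*}
with the infimum over $T_{r}\subset T$ such that $\vert T_{0}\vert=1$ and $\vert T_{r}\vert\le2^{2^{r}}$. We shall use Schur's test: if the absolute row sums and column sums of a matrix are at most $u$ and $v$, its spectral norm is at most $\sqrt{uv}$.

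\subsection{Chaining Bounds}

\begin{mylem}\label{Lem_chain}
Let $T\subset\R^{n}$ and $\cA\subset\R^{m\times n}$ be bounded, and let $p\ge1$. Then
\begin{align}
\Big\Vert\sup_{t\in T}\vert\langle t,\zeta\rangle\vert\Big\Vert_{L_{p}}&\lesssim\gamma_{2}(T,\Vert\cdot\Vert_{2})+\sqrt{p}\sup_{t\in T}\Vert t\Vert_{2},\label{Eq_linear}\\
\Big\Vert\sup_{A\in\cA}\vert\langle A\zeta,A\zeta'\rangle\vert\Big\Vert_{L_{p}}&\lesssim\gamma^{(p)}(\cA)\Big(\sup_{A\in\cA}\Vert A\Vert_{F}+\gamma^{(p)}(\cA)\Big).\label{Eq_bilinear}
\end{align}
Both bounds also hold for independent standard Gaussian vectors.
\end{mylem}

\begin{proof}
The first is the generic chaining bound, see \cite{Dirksen}. For the second, apply \eqref{Eq_KMR}, proved in \cite[Section 3]{KMR}, to the block matrices $(A,A)$ and $(A,-A)$, and subtract.
\end{proof}

\begin{mylem}\label{Lem_entropy}
Let $T$ lie in the ball of radius $R$ of a normed space of dimension at most $\nu$, and let $H\ge1$. Suppose that for every integer $j\ge1$, $T$ is covered by $e^{jH}$ balls of radius $R/\sqrt{j}$. Then $\gamma_{2}(T)\lesssim R\sqrt{H}\log(e\nu)$.
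\end{mylem}

\begin{proof}
For $0<u\le R$, the logarithm of the covering number at radius $u$ is at most $2HR^{2}/u^{2}$ by assumption. It is also at most $\nu\log(3R/u)$ by a volume comparison. In Dudley's integral, use the first estimate for $u\ge R/\sqrt{\nu}$ and the second for smaller $u$.
\end{proof}

The next lemma is Maurey's empirical method.

\begin{mylem}\label{Lem_Maurey}
Let $A_{1},\dots,A_{N}$ be $m\times n$ matrices of spectral norm at most $\beta$. For every integer $j\ge1$, the set $\{\sum_{a}x_{a}A_{a}:\Vert x\Vert_{1}\le1\}$ is covered by $(2N+1)^{j}$ spectral norm balls of radius $C\beta\sqrt{\log(emn)/j}$.
\end{mylem}

\begin{proof}
A point $A$ of the set is the mean of a random matrix with values in $\{0,\pm A_{1},\dots,\pm A_{N}\}$. The average of $j$ independent copies takes at most $(2N+1)^{j}$ values. By symmetrization and the bound for matrix Rademacher series \cite[Chapter 4]{Tropp}, its expected distance from $A$ is at most $2\beta\sqrt{2\log(m+n)/j}$.
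\end{proof}

\subsection{Polynomials on the Discrete Cube}
For a Banach space valued function $f(\varepsilon)=\sum_{S}c_{S}\varepsilon^{S}$, define
\begin{align*}
D_{k}f=\sum_{S\ni k}c_{S}\varepsilon^{S},\qquad \cL f=\sum_{S}\vert S\vert c_{S}\varepsilon^{S},\qquad T_{\rho}f=\sum_{S}\rho^{\vert S\vert}c_{S}\varepsilon^{S}.
\end{align*}
These operators commute, and $\cL=\sum_{k}D_{k}$. We let $\cL^{-1}$ vanish on constants, so that $\cL^{-1}\cL f=f-\E f$. If $\sigma$ is a vector of independent signs with mean $\rho\in[-1,1]$, then $T_{\rho}f(\varepsilon)=\E_{\sigma}f(\varepsilon\sigma)$, the product being coordinatewise. Hence $T_{\rho}$ is a contraction in $L_{p}$.

\begin{mylem}\label{Lem_cube}
Let $f,f_{1},\dots,f_{n}$ have degree at most $D$, where $D\ge1$, and let $p\ge1$. Then
\begin{align}
\Vert\cL f\Vert_{L_{p}}&\le D^{2}\Vert f\Vert_{L_{p}},\label{Eq_Markov}\\
\Big\Vert\cL^{-1}\sum_{k}D_{k}f_{k}\Big\Vert_{L_{p}}&\le4\log(2D^{2})\Big\Vert\sum_{k}\zeta_{k}f_{k}(\varepsilon)\Big\Vert_{L_{p}}.\label{Eq_div}
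\end{align}
\end{mylem}

\begin{proof}
The map $\rho\mapsto T_{\rho}f$ is an $L_{p}$-valued polynomial of degree at most $D$, bounded by $\Vert f\Vert_{L_{p}}$ on $[-1,1]$. Markov's polynomial inequality, applied after composing with linear functionals, bounds its derivative there by $D^{2}\Vert f\Vert_{L_{p}}$. At $\rho=1$ this is \eqref{Eq_Markov}. For $\rho_{0}=1-1/(2D^{2})$ it also gives
\begin{align}\label{Eq_invert}
\Vert f\Vert_{L_{p}}\le2\Vert T_{\rho_{0}}f\Vert_{L_{p}}.
\end{align}

For $0<\rho<1$, one checks on monomials that
\begin{align*}
\frac{1}{\rho}T_{\rho}\sum_{k}D_{k}f_{k}(\varepsilon)=\frac{1}{1-\rho^{2}}\E_{\sigma}\sum_{k}(\sigma_{k}-\rho)f_{k}(\varepsilon\sigma).
\end{align*}
The vector $\varepsilon\sigma$ is uniform and independent of $\sigma$. By Jensen's inequality, symmetrization and the contraction principle, the right side has norm at most $2(1-\rho^{2})^{-1}\Vert\sum_{k}\zeta_{k}f_{k}\Vert_{L_{p}}$. On centered functions, $T_{\rho_{0}}\cL^{-1}=\int_{0}^{\rho_{0}}T_{\rho}\,d\rho/\rho$. Since $\int_{0}^{\rho_{0}}(1-\rho^{2})^{-1}d\rho\le\log(2D^{2})$, we obtain \eqref{Eq_div} by applying \eqref{Eq_invert} to $\cL^{-1}\sum_{k}D_{k}f_{k}$.
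\end{proof}

\subsection{Symmetrization}
The following lemma is needed only for nonsymmetric variables.

\begin{mylem}\label{Lem_sym}
Let $\xi_{k}$ be independent and centered, with finite variances. Let $f$ be a Banach space valued polynomial in which each monomial involves at most $D$ variables, each with exponent at most two. Then $\Vert f(\xi)\Vert_{L_{p}}\le6^{D}\Vert f(\varepsilon\xi)\Vert_{L_{p}}$ for $p\ge1$.
\end{mylem}

\begin{proof}
Write $f=\sum_{i\le D}f_{i}$, where $f_{i}$ is a combination of products of $i$ factors of the form $\xi_{k}$ or $\xi_{k}^{2}-\E\xi_{k}^{2}$, with distinct indices. Put $\varphi(\rho)=\sum_{i}\rho^{i}f_{i}(\xi)$.

Let $\xi'$ be an independent copy of $\xi$. Independently for each $k$, let $\tilde{\xi}_{k}$ be $\xi_{k}$ or $-\xi'_{k}$ with equal probabilities. Then $\tilde{\xi}$ has the law of $\varepsilon\xi$, and $\E[f(\tilde{\xi})\mid\xi]=\varphi(1/2)$. For $0\le\rho\le1/2$, we obtain $\varphi(\rho)$ from $\varphi(1/2)$ by resampling each coordinate with probability $1-2\rho$ and averaging. Thus $\Vert\varphi(\rho)\Vert_{L_{p}}\le\Vert f(\varepsilon\xi)\Vert_{L_{p}}$ on $[0,1/2]$. By the extremal property of Chebyshev polynomials, extrapolating to $\rho=1$ costs at most $(3+\sqrt{8})^{D}\le6^{D}$.
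\end{proof}

\section{Proofs for Theorems \ref{Theo_main} and \ref{Theo_Gauss}}

We begin with the decoupling inequality. The main theorem then follows from \eqref{Eq_bilinear} and a self-bounding argument.

\begin{myprop}\label{Prop_dec}
In the symmetric setting of Theorem \ref{Theo_main}, for $p\ge1$,
\begin{align*}
\Big\Vert \sup_{X\in\cX}\big\vert \Vert X\Vert_{2}^{2}-\E\Vert X\Vert_{2}^{2}\big\vert\Big\Vert_{L_{p}}\lesssim\ell^{2}\Big\Vert\sup_{X\in\cX}\vert\langle J_{X}\zeta,J_{X}\zeta'\rangle\vert\Big\Vert_{L_{p}}.
\end{align*}
\end{myprop}

\begin{proof}
We regard every expression indexed by $X$ as an element of $l_{\infty}(\cX)$, so that $\Vert\cdot\Vert_{L_{p}}$ includes the supremum. Let
\begin{align*}
Q=\Vert X\Vert_{2}^{2},\qquad B=\Vert\langle J_{X}\zeta,J_{X}\zeta'\rangle\Vert_{L_{p}}.
\end{align*}
Write $\xi_{k}=\varepsilon_{k}\eta_{k}$, with $\eta_{k}=\vert\xi_{k}\vert$ independent of the signs. The columns of $J_{X}$ are $D_{k}X$, where $D_{k}$ acts on $\varepsilon$.

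\emph{Step 1: the signs.} Fix $\eta$ and put $b_{S}=a_{S}\eta^{S}$. Then
\begin{align*}
Q=\sum_{S,S'}\langle b_{S},b_{S'}\rangle\varepsilon^{S\triangle S'},\qquad f_{kl}:=\langle D_{k}X,D_{l}X\rangle=\sum_{S\ni k,\,S'\ni l}\langle b_{S},b_{S'}\rangle\varepsilon^{S\triangle S'}.
\end{align*}
The pair $(S,S')$ survives in $D_{k}D_{l}f_{kl}$ exactly when $k\in S\setminus S'$ and $l\in S'\setminus S$. As $\vert S\vert=\vert S'\vert$, there are $\vert S\triangle S'\vert^{2}/4$ such pairs $(k,l)$. Therefore $4\sum_{k,l}D_{k}D_{l}f_{kl}=\cL^{2}Q$, that is,
\begin{align*}
Q-\E_{\varepsilon}Q=4\cL^{-1}\sum_{k}D_{k}\Big(\cL^{-1}\sum_{l}D_{l}f_{kl}\Big).
\end{align*}
All functions here have degree at most $2d$. Apply \eqref{Eq_div} twice, the second time conditionally on $\zeta$, and then integrate over $\eta$. This yields
\begin{align}\label{Eq_signs}
\Vert Q-\E_{\varepsilon}Q\Vert_{L_{p}}\lesssim\ell\Big\Vert\cL^{-1}\sum_{l}D_{l}\sum_{k}\zeta_{k}f_{kl}\Big\Vert_{L_{p}}\lesssim\ell^{2}\Big\Vert\sum_{k,l}\zeta_{k}\zeta'_{l}f_{kl}\Big\Vert_{L_{p}}=\ell^{2}B.
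\end{align}

\emph{Step 2: the magnitudes.} Set
\begin{align*}
Y(\eta)=\E_{\varepsilon}Q=\sum_{S}\Vert a_{S}\Vert_{2}^{2}(\eta^{S})^{2},\qquad Y_{k}(\eta)=\E_{\varepsilon}f_{kk}=\sum_{S\ni k}\Vert a_{S}\Vert_{2}^{2}(\eta^{S})^{2}.
\end{align*}
Let $\eta'$ be an independent copy of $\eta$. Let $\eta[\tau]$ have $k$-th coordinate $\eta_{k}$ if $\tau_{k}=1$, and $\eta'_{k}$ otherwise. Since $(\eta[\tau],\eta[-\tau])$ is distributed as $(\eta,\eta')$,
\begin{align*}
\Vert Y-\E Y\Vert_{L_{p}}\le\Vert Y(\eta[\tau])-Y(\eta[-\tau])\Vert_{L_{p}}\le2\Vert Y(\eta[\tau])-\E_{\tau}Y(\eta[\tau])\Vert_{L_{p}}.
\end{align*}
As functions of $\tau$, both $Y(\eta[\tau])$ and $Y_{k}(\eta[\tau])$ have degree at most $d$, and their difference does not depend on $\tau_{k}$. With the operators now acting on $\tau$, it follows that
\begin{align*}
Y(\eta[\tau])-\E_{\tau}Y(\eta[\tau])=\cL^{-1}\sum_{k}D_{k}Y_{k}(\eta[\tau]).
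\end{align*}
Hence \eqref{Eq_div} and Jensen's inequality give
\begin{align}\label{Eq_magn}
\Vert Y-\E Y\Vert_{L_{p}}\lesssim\ell\Big\Vert\sum_{k}\zeta_{k}Y_{k}(\eta)\Big\Vert_{L_{p}}\le\ell\Big\Vert\sum_{k}\zeta_{k}f_{kk}\Big\Vert_{L_{p}}\le\ell B.
\end{align}
For the last step, note that $\sum_{k}\zeta_{k}\zeta'_{k}f_{kk}$ is the conditional expectation of $\sum_{k,l}\zeta_{k}\zeta'_{l}f_{kl}$ given $\xi$ and the products $(\zeta_{k}\zeta'_{k})_{k}$. Adding \eqref{Eq_signs} and \eqref{Eq_magn} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo_main}]
Suppose first that the variables are symmetric. Let $Z<\infty$ be the left side of \eqref{Eq_main}, and abbreviate $M=M(\cX)$, $\Gamma=\Gamma_{p}(\cX)$. Combine Proposition \ref{Prop_dec} with \eqref{Eq_bilinear}, applied conditionally on $\xi$. By the Cauchy-Schwarz inequality,
\begin{align}\label{Eq_self1}
Z\lesssim\ell^{2}\Gamma\Big(\Gamma+\Big\Vert\sup_{X\in\cX}\Vert J_{X}\Vert_{F}^{2}\Big\Vert_{L_{p}}^{1/2}\Big).
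\end{align}
Homogeneity enters a second time through $\vert S\cap S'\vert=d-\vert S\triangle S'\vert/2$, which gives
\begin{align}\label{Eq_Frob}
\Vert J_{X}\Vert_{F}^{2}=\sum_{S,S'}\vert S\cap S'\vert\langle b_{S},b_{S'}\rangle\varepsilon^{S\triangle S'}=dQ-\frac{1}{2}\cL(Q-\E Q).
\end{align}
By \eqref{Eq_Markov} with $D=2d$, applied conditionally on $\eta$,
\begin{align}\label{Eq_self2}
\Big\Vert\sup_{X\in\cX}\Vert J_{X}\Vert_{F}^{2}\Big\Vert_{L_{p}}\le dM^{2}+(d+2d^{2})Z.
\end{align}
Thus $Z\lesssim\ell^{2}\Gamma(\Gamma+\sqrt{d}M+d\sqrt{Z})$. Solving this quadratic inequality in $\sqrt{Z}$ gives \eqref{Eq_main}.

For centered variables, apply Lemma \ref{Lem_sym} to $Q-\E Q$ with $D=2d$. Multiplying the variables by random signs does not change $\E Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo_Gauss}]
Let $g',g''$ be independent copies of $g$. With the same convention on suprema, we claim that
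\begin{align}\label{Eq_Gdec}
\Vert Q-\E Q\Vert_{L_{p}}\le2\pi\big\Vert\langle\nabla X(g)g',\nabla X(g)g''\rangle\big\Vert_{L_{p}}.
\end{align}
In this proof, $\partial_{k}^{*}=g_{k}-\partial_{k}$ and $\cL=\sum_{k}\partial_{k}^{*}\partial_{k}$, so that $\cL X=dX$. For $\vert\rho\vert\le1$, put
\begin{align*}
u=\rho g+\sqrt{1-\rho^{2}}\,g',\qquad v=\sqrt{1-\rho^{2}}\,g-\rho g',\qquad T_{\rho}f(g)=\E[f(u)\mid g].
\end{align*}
The contraction $T_{\rho}$ multiplies Hermite polynomials of degree $i$ by $\rho^{i}$. For polynomials $f_{k}$ and $0<\rho<1$, Gaussian integration by parts gives
\begin{align*}
T_{\rho}\sum_{k}\partial_{k}^{*}f_{k}=\rho\sum_{k}\partial_{k}^{*}T_{\rho}f_{k}=\frac{\rho}{\sqrt{1-\rho^{2}}}\E\Big[\sum_{k}v_{k}f_{k}(u)\Bigm\vert g\Big].
\end{align*}
The vectors $u,v$ are independent and standard Gaussian, as in the Maurey-Pisier argument \cite{Pisier}. Integrating over $(0,1)$ against $d\rho/\rho$ and against $d\rho$, we obtain
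\begin{align*}
\Big\Vert\cL^{-1}\sum_{k}\partial_{k}^{*}f_{k}\Big\Vert_{L_{p}}&\le\frac{\pi}{2}\Big\Vert\sum_{k}g'_{k}f_{k}(g)\Big\Vert_{L_{p}},\\
\Big\Vert(\cL+1)^{-1}\sum_{k}\partial_{k}^{*}f_{k}\Big\Vert_{L_{p}}&\le\Big\Vert\sum_{k}g'_{k}f_{k}(g)\Big\Vert_{L_{p}}.
\end{align*}
The product rule gives $\cL Q=2dQ-2\Vert\nabla X\Vert_{F}^{2}$, which is the analogue of \eqref{Eq_Frob}. It also gives
\begin{align*}
\sum_{l}\partial_{l}^{*}\langle\partial_{k}X,\partial_{l}X\rangle=\langle\partial_{k}X,\cL X\rangle-\frac{1}{2}\partial_{k}\Vert\nabla X\Vert_{F}^{2}=\frac{1}{4}\partial_{k}\cL Q=\frac{1}{4}(\cL+1)\partial_{k}Q.
\end{align*}
Apply the first of the two norm bounds to $Q-\E Q=\cL^{-1}\sum_{k}\partial_{k}^{*}\partial_{k}Q$. Then, conditionally on $g'$, apply the second to
\begin{align*}
\sum_{k}g'_{k}\partial_{k}Q=4(\cL+1)^{-1}\sum_{l}\partial_{l}^{*}\langle\nabla X(g)g',\partial_{l}X\rangle.
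\end{align*}
This proves \eqref{Eq_Gdec}. The proof of \eqref{Eq_Markov} applies unchanged to the present $T_{\rho}$. We therefore have \eqref{Eq_self1} with $\ell=1$, as well as \eqref{Eq_self2}, and conclude as before.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor_hull}]
Let $G$ be the right side of the asserted bound, and assume $G>0$. Put
\begin{align*}
\beta=\big\Vert\max_{a}\Vert J_{X_{a}}\Vert_{\op}\big\Vert_{L_{2p}},\qquad \sigma(x)=(\E\Vert X_{x}\Vert_{2}^{2})^{1/2}.
\end{align*}
Use Lemmas \ref{Lem_entropy} and \ref{Lem_Maurey} for each value of $\xi$. They show that every subfamily of $\{X_{x}:\Vert x\Vert_{1}\le1\}$ has $\Gamma_{p}\lesssim\beta\sqrt{p}\log^{3/2}(emn)$. By Theorem \ref{Theo_main}, the variables
\begin{align*}
Z_{i}=\sup\big\{\big\vert\Vert X_{x}\Vert_{2}^{2}-\sigma(x)^{2}\big\vert:\Vert x\Vert_{1}\le1,\ \sigma(x)\le2^{i}G\big\},\qquad i\ge0,
\end{align*}
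satisfy $\Vert Z_{i}\Vert_{L_{p}}\lesssim2^{i}G^{2}$. Since $d\sigma(x)^{2}=\E\Vert J_{X_{x}}\Vert_{F}^{2}\le n\beta^{2}$, only the indices $i\le n$ are needed.

If $\sigma(x)\le G$, then $\vert\Vert X_{x}\Vert_{2}-\sigma(x)\vert\le\sqrt{Z_{0}}$. If $2^{i-1}G<\sigma(x)\le2^{i}G$, the same difference is at most $Z_{i}/(2^{i-1}G)$. Each of these $n+1$ bounds has $L_{p}$ norm at most $CG$. Their maximum has norm at most $C(n+1)^{1/p}G\lesssim G$.
\end{proof}

\section{Applications}

For an $m\times N$ matrix $\Phi$, the restricted isometry constant of order $s$ is
\begin{align*}
\delta_{s}=\sup\big\{\big\vert\Vert\Phi x\Vert_{2}^{2}-1\big\vert:\Vert x\Vert_{2}=1,\ x\text{ has at most }s\text{ nonzero entries}\big\}.
\end{align*}
Let $d,\kappa\ge1$ be integers. We call a collection of sets $S(t,a)\subset[n]$, $t\le m$, $a\le N$, a \emph{$(d,\kappa)$-array} if:
\begin{itemize}
\item each set has at most $d$ elements;
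\item for every row $t$, the sets $S(t,1),\dots,S(t,N)$ are distinct;
\item for every column $a$, each $k\in[n]$ lies in $S(t,a)$ for at most $\kappa$ values of $t$.
\end{itemize}
The associated random matrix is $\Phi=m^{-1/2}(\xi^{S(t,a)})_{t,a}$. A partial random circulant matrix has $d=\kappa=1$. In general the array need not have any symmetry, and every row may involve all the variables.

\begin{mytheo}\label{Theo_RIP}
Let $\Phi$ be the matrix of a $(d,\kappa)$-array in independent symmetric variables $\xi_{k}$ of variance one. Suppose that $\Vert\xi^{S(t,a)}\Vert_{\Psi_{\alpha}}\le L$ for all $t,a$, where $\alpha>0$. Let $0<\delta,\theta<1$ and $p=\log(9mnN/\theta)$. If
\begin{align}\label{Eq_rows}
m\ge C(\alpha)L^{2}p^{2/\alpha}\cdot\delta^{-2}\kappa(d\ell)^{3}\,s\,p\log(2s)\log^{3}(emn),
\end{align}
then $\PP\{\delta_{s}\le\delta\}\ge1-\theta$.

For Rademacher variables, $C(\alpha)L^{2}p^{2/\alpha}$ may be replaced by a universal constant. For centered variables of variance one that are not symmetric, the conclusion holds after multiplying the right side of \eqref{Eq_rows} by $6^{4d}$.
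\end{mytheo}

\begin{myrem}
(i) Index $\xi$ by a finite group of order $n\ge2$, and fix any set $\Omega$ of $m$ group elements. Let $S_{1},\dots,S_{N}$ be all the subsets with at most $d$ elements. Then $S(t,a)=tS_{a}$, $t\in\Omega$, is a $(d,d)$-array with $N\le(n+1)^{d}$. For the cyclic group, $\Phi x$ is the subsampled output of a multilinear Volterra filter with coefficients $x$, the nonlinear counterpart of circular convolution. With Rademacher input,
\begin{align*}
m\ge C\delta^{-2}d^{5}\ell^{3}s\log^{5}n
\end{align*}
gives $\delta_{s}\le\delta$ with probability at least $1-1/n$. This is meaningful even when $d$ is a small power of $n$. For comparison, Kekatos and Giannakis \cite{KG} treated second order Volterra filters with uniformly distributed input, using about $s^{2}\log N$ rows.

(ii) For partial random circulant matrices with an $\alpha$-subexponential generator and $\theta=1/n$, \eqref{Eq_rows} requires about $\delta^{-2}s\log(2s)\log^{4+2/\alpha}n$ rows. Thus the power $s^{2/\alpha}$ in \cite{DS,DSUW} is not needed. When the rows are independent and bounded, better logarithmic factors are known \cite{BIK,RV08}.

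(iii) We do not claim that the powers of $d$ or the total power of the logarithm are optimal. The linear dependence on $\kappa s$ is optimal. Indeed, repeating each row $\kappa$ times leaves $\delta_{s}$ unchanged, and $\delta_{s}<1$ requires $s$ distinct rows.

A factor $\log^{2/\alpha}n$ is also necessary. In example (i), fix $d$ and take normalized symmetric Weibull variables of shape $\alpha d$, so that the entries are $\alpha$-subexponential. With probability tending to one, at least $\sqrt{n}+d$ of the $\vert\xi_{k}\vert$ exceed $c(\alpha,d)\log^{1/(\alpha d)}n$. A single row then forces $1+\delta_{s}\ge c'(\alpha,d)\,m^{-1}s\log^{2/\alpha}n$ for $s\le\sqrt{n}$.
\end{myrem}

By Remark \ref{Rem_main}(iii), mixed degrees require an argument that uses the array. It is supplied by the following counting lemma. Fix real weights $w_{ta}$ and put
\begin{align*}
X_{a}=\big(w_{ta}\varepsilon^{S(t,a)}\big)_{t\le m},\qquad K_{0}=\max_{t,a}\vert w_{ta}\vert,\qquad\mu=\max_{a}\sum_{t}w_{ta}^{2}.
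\end{align*}
Let $V_{a}$ be the matrix with columns $D_{k}X_{a}$, and write $X_{x}=\sum_{a}x_{a}X_{a}$ and $V_{x}=\sum_{a}x_{a}V_{a}$. For $r\ge1$, let
\begin{align*}
\cK_{r}=\{x\in\R^{N}:\Vert x\Vert_{1}\le1,\ \Vert x\Vert_{\infty}\le1/r\}.
\end{align*}

\begin{mylem}\label{Lem_count}
For all $x,y\in\cK_{r}$,
\begin{align*}
\sum_{b}\vert y_{b}\vert\,\E\Vert V_{x}^{\top}X_{b}\Vert_{2}^{2}\le5d^{2}\kappa K_{0}^{2}\mu/r.
\end{align*}
\end{mylem}

\begin{proof}
Abbreviate $S=S(t,a)$, $S'=S(t',a')$, $B=S(t,b)$ and $B'=S(t',b)$. The left side is at most the sum of
\begin{align*}
\vert x_{a}x_{a'}y_{b}\vert\,\vert S\cap S'\vert\,\vert w_{ta}w_{tb}w_{t'a'}w_{t'b}\vert
\end{align*}
over all $(t,a,t',a',b)$ with $S\triangle B=S'\triangle B'$. We distinguish three cases.

Suppose that $B'$ meets $S\cup B$. Given $(t,a,b)$, there are at most $2d\kappa$ choices of $t'$. The equation then determines $S'$, and hence $a'$, because the sets in row $t'$ are distinct. These terms contribute at most
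\begin{align*}
2d\kappa\cdot\frac{dK_{0}^{2}}{r}\sum_{a,b}\vert x_{a}y_{b}\vert\sum_{t}\vert w_{ta}w_{tb}\vert\le2d^{2}\kappa K_{0}^{2}\mu/r.
\end{align*}
By symmetry, the same bound holds for the terms in which $B$ meets $S'\cup B'$.

In the remaining case, $B\cup B'=S\triangle S'$, with $B\cap S'=\emptyset$ and $B'\cap S=\emptyset$. This forces $B=S\setminus S'$, so $(t,a,t',a')$ determines $b$. For fixed $a,a'$, the matrix $(\vert S(t,a)\cap S(t',a')\vert)_{t,t'}$ has row and column sums at most $d\kappa$. By Schur's test, the contribution is at most
\begin{align*}
\frac{K_{0}^{2}}{r}\sum_{a,a'}\vert x_{a}x_{a'}\vert\sum_{t,t'}\vert S\cap S'\vert\,\vert w_{ta}w_{t'a'}\vert\le d\kappa K_{0}^{2}\mu/r.
\end{align*}
The three bounds together prove the lemma.
\end{proof}

For the rest of the paper, set
\begin{align*}
q=\log(emn),\qquad h=q^{3/2}\sqrt{p},\qquad\lambda=(d\ell)^{3/2}\sqrt{\kappa}\,h.
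\end{align*}

\begin{myprop}\label{Prop_array}
For $p\ge\log(emnN)$ and $r\ge1$,
\begin{align*}
\Big\Vert\sup_{x\in\cK_{r}}\big\vert\Vert X_{x}\Vert_{2}^{2}-\E\Vert X_{x}\Vert_{2}^{2}\big\vert\Big\Vert_{L_{p}}\lesssim\lambda K_{0}\sqrt{\mu/r}+\lambda^{2}K_{0}^{2}.
\end{align*}
\end{myprop}

\begin{proof}
\emph{Step 1: upper bounds for mixed degrees.} Let $(Y_{i})$ be at most $N^{2}$ polynomials in $\varepsilon$ of degree at most $2d$, with values in $\R^{m}$ or in $\R^{n}$. Suppose that each of their homogeneous parts satisfies $\Vert J\Vert_{\op}\le\beta'$ for every $\varepsilon$. Apply Corollary \ref{Cor_hull}, with exponent $2p$, in each positive degree and add the results. Different degrees are orthogonal in $L_{2}$, so there is a random variable $\Lambda\ge0$ such that
\begin{align}\label{Eq_upper}
\Vert Y_{z}\Vert_{2}\le\big((2d+1)\E\Vert Y_{z}\Vert_{2}^{2}\big)^{1/2}+\Lambda\quad\text{for all }\Vert z\Vert_{1}\le1,\qquad\Vert\Lambda\Vert_{L_{p}}\lesssim d^{2}\ell^{2}\beta'h.
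\end{align}

We use this twice. By Schur's test, $V_{a}$ and its homogeneous parts have spectral norm at most $\beta:=K_{0}\sqrt{d\kappa}$. Also $\E\Vert X_{x}\Vert_{2}^{2}\le\mu\Vert x\Vert_{2}^{2}\le\mu/r$ on $\cK_{r}$. Hence $U=\sup_{x\in\cK_{r}}\Vert X_{x}\Vert_{2}$ satisfies
\begin{align}\label{Eq_U}
\Vert U\Vert_{L_{p}}\lesssim\sqrt{d\mu/r}+d^{2}\ell^{2}\beta h.
\end{align}

Next take $Y_{ab}=V_{a}^{\top}X_{b}$, whose $k$-th coordinate is
\begin{align*}
\sum_{t:\,k\in S(t,a)}w_{ta}w_{tb}\,\varepsilon^{S(t,a)\triangle S(t,b)}.
\end{align*}
For each of its homogeneous parts, the $(k,l)$ entry of $J$ is bounded in absolute value by
\begin{align*}
K_{0}^{2}\,\big\vert\{t:k\in S(t,a),\ l\in S(t,a)\cup S(t,b)\}\big\vert.
\end{align*}
The row and column sums are at most $2d\kappa K_{0}^{2}$, which we may take as $\beta'$. Let
\begin{align*}
\Theta=\sup_{x,y\in\cK_{r}}\Big(\sum_{b}\vert y_{b}\vert\,\Vert V_{x}^{\top}X_{b}\Vert_{2}^{2}\Big)^{1/2}.
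\end{align*}
Apply \eqref{Eq_upper} to $\sum_{a}x_{a}Y_{ab}$, simultaneously for all $x$ and $b$. Together with Lemma \ref{Lem_count}, this gives
\begin{align}\label{Eq_Theta}
\Vert\Theta\Vert_{L_{p}}\lesssim d^{3/2}K_{0}\sqrt{\kappa\mu/r}+d^{3}\ell^{2}\kappa K_{0}^{2}h.
\end{align}

\emph{Step 2: reduction to a linear process.} Neither $X_{x}-D_{k}X_{x}$ nor $\Vert D_{k}X_{x}\Vert_{2}^{2}$ depends on $\varepsilon_{k}$. Consequently $D_{k}\Vert X_{x}\Vert_{2}^{2}=2D_{k}\langle X_{x},D_{k}X_{x}\rangle$. By \eqref{Eq_div}, the norm $Z$ to be estimated satisfies
\begin{align}\label{Eq_first}
Z\lesssim\ell\,\Big\Vert\sup_{x\in\cK_{r}}\vert\langle V_{x}^{\top}X_{x},\zeta\rangle\vert\Big\Vert_{L_{p}}.
\end{align}

\emph{Step 3: covering.} Fix $\varepsilon$ and an integer $j\ge1$. By Lemma \ref{Lem_Maurey}, after doubling the radius, there is a net of at most $(2N+1)^{j}$ points \emph{inside} $\cK_{r}$ with the following property. Each $x\in\cK_{r}$ has a net point $x'$ such that
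\begin{align*}
\Vert V_{x}-V_{x'}\Vert_{\op}\le C\beta\sqrt{q/j}.
\end{align*}
Given $x$ and $x'$, let $\hat{x}$ be the average of $j$ independent vectors, each equal to $\mathrm{sign}(x_{b})e_{b}$ with probability $\vert x_{b}\vert$, and to $0$ with the remaining probability. Then
\begin{align*}
\E_{\hat{x}}\Vert V_{x'}^{\top}(X_{x}-X_{\hat{x}})\Vert_{2}^{2}\le\Theta^{2}/j.
\end{align*}
Some value of $\hat{x}$ therefore satisfies
\begin{align*}
\Vert V_{x}^{\top}X_{x}-V_{x'}^{\top}X_{\hat{x}}\Vert_{2}\le R/\sqrt{j},\qquad R:=C\beta\sqrt{q}\,U+\Theta.
\end{align*}
There are at most $(2N+1)^{2j}$ pairs $(x',\hat{x})$, and $\Vert V_{x}^{\top}X_{x}\Vert_{2}\le\beta U\le R$. Lemma \ref{Lem_entropy}, with $\nu=n$, bounds the $\gamma_{2}$-functional of $\{V_{x}^{\top}X_{x}:x\in\cK_{r}\}$ by $Cq\sqrt{p}\,R$.

Now \eqref{Eq_linear} and \eqref{Eq_U}--\eqref{Eq_first} give
\begin{align*}
Z\lesssim\ell h\big(\beta\Vert U\Vert_{L_{p}}+\Vert\Theta\Vert_{L_{p}}\big)\lesssim\ell d^{3/2}hK_{0}\sqrt{\kappa\mu/r}+(d\ell)^{3}\kappa h^{2}K_{0}^{2},
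\end{align*}
which implies the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theo_RIP}]
Note that $p\ge2$ and $p\ge\log(emnN)$. Assume first that the variables are symmetric. Write $\xi_{k}=\varepsilon_{k}\vert\xi_{k}\vert$ and use the weights $w_{ta}=\vert\xi^{S(t,a)}\vert$, so that $X_{x}=\sqrt{m}\,\Phi x$. The quantities $K_{0}$ and $\mu$ are now random, and
\begin{align*}
K:=\Vert K_{0}\Vert_{L_{2p}}\le(mN)^{1/(2p)}\max_{t,a}\Vert w_{ta}\Vert_{L_{2p}}\le C(\alpha)Lp^{1/\alpha}.
\end{align*}
For Rademacher variables, $K=1$.

We first control the column norms. In a fixed column $a$, each entry shares a variable with fewer than $d\kappa$ others. So the rows split into at most $d\kappa$ classes $I$, within each of which the entries are independent. Since $\E w_{ta}^{2}=1$, symmetrization and Khintchine's inequality show that $z=\Vert\sum_{t\in I}(w_{ta}^{2}-1)\Vert_{L_{p}}$ satisfies
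\begin{align*}
z\lesssim\sqrt{p}\,\Big\Vert K_{0}\Big(\sum_{t\in I}w_{ta}^{2}\Big)^{1/2}\Big\Vert_{L_{p}}\le\sqrt{p}\,K(\vert I\vert+z)^{1/2}.
\end{align*}
Thus $z\lesssim K\sqrt{p\vert I\vert}+pK^{2}$. Summing over the classes and using $N^{1/p}\le e$, we obtain
\begin{align}\label{Eq_columns}
\Big\Vert\max_{a}\Big\vert\sum_{t}w_{ta}^{2}-m\Big\vert\Big\Vert_{L_{p}}\lesssim K\sqrt{d\kappa pm}+d\kappa pK^{2}\le\lambda K\sqrt{m}+\lambda^{2}K^{2}.
\end{align}
In particular, $\Vert K_{0}\sqrt{\mu}\Vert_{L_{p}}\le K\Vert\mu\Vert_{L_{p}}^{1/2}\lesssim K(\sqrt{m}+\lambda K)$.

Consider the quadratic form $\mathcal{Q}(x)=\Vert X_{x}\Vert_{2}^{2}-m\Vert x\Vert_{2}^{2}$, and let $Z_{r}=\sup_{x\in\cK_{r}}\vert\mathcal{Q}(x)\vert$. We have $\E_{\varepsilon}\Vert X_{x}\Vert_{2}^{2}=\sum_{a}x_{a}^{2}\sum_{t}w_{ta}^{2}$, and $\Vert x\Vert_{2}^{2}\le1/r$ on $\cK_{r}$. Proposition \ref{Prop_array}, applied conditionally on the weights, and \eqref{Eq_columns} therefore yield
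\begin{align}\label{Eq_Zr}
\Vert Z_{r}\Vert_{L_{p}}\lesssim\lambda K\sqrt{m/r}+\lambda^{2}K^{2}.
\end{align}

Let $x$ be an $s$-sparse unit vector, and let $x_{1}^{*}\ge x_{2}^{*}\ge\cdots$ be the absolute values of its entries. Group the entries whose ranks lie in $[2^{i},2^{i+1})$. This gives
\begin{align*}
x=\sum_{0\le i\le\log_{2}s}2^{i/2}c_{i}z_{i},\qquad z_{i}\in\cK_{2^{i}},\qquad c_{i}=2^{i/2}x^{*}_{2^{i}},\qquad\sum_{i}c_{i}^{2}\le2.
\end{align*}
For $i\le j$, both $z_{i}$ and $z_{j}$ lie in the symmetric convex set $\cK_{2^{i}}$. By polarization, the bilinear form of $\mathcal{Q}$ satisfies $\vert\mathcal{Q}(z_{i},z_{j})\vert\le2Z_{2^{i}}$. Hence
\begin{align*}
\vert\mathcal{Q}(x)\vert\le4\sum_{i\le j}2^{(i+j)/2}c_{i}c_{j}Z_{2^{i}}\lesssim\sqrt{s}\,\Big(\sum_{0\le i\le\log_{2}s}2^{i}Z_{2^{i}}^{2}\Big)^{1/2}.
\end{align*}
The right side does not depend on $x$. By the triangle inequality in $L_{p/2}$ and \eqref{Eq_Zr},
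\begin{align}\label{Eq_final}
\Vert\delta_{s}\Vert_{L_{p}}\lesssim\lambda K\sqrt{\frac{s\log(2s)}{m}}+\frac{\lambda^{2}K^{2}s}{m}.
\end{align}
Under \eqref{Eq_rows}, with a sufficiently large constant, $\Vert\delta_{s}\Vert_{L_{p}}\le\delta/e$. It follows that $\PP\{\delta_{s}>\delta\}\le e^{-p}\le\theta$.

Finally, for centered variables, Lemma \ref{Lem_sym} with $D=2d$ gives \eqref{Eq_final} with an extra factor $6^{2d}$. Replacing $\delta$ by $6^{-2d}\delta$ in \eqref{Eq_rows} compensates for it.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AW}
Adamczak, R., Wolff, P. (2015).
Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order.
\textit{Probab. Theory Related Fields} \textbf{162} 531--586.

\bibitem{BKW}
Bamberger, S., Krahmer, F., Ward, R. (2022).
The Hanson-Wright inequality for random tensors.
\textit{Sampl. Theory Signal Process. Data Anal.} \textbf{20}, Paper 14.

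\bibitem{BMM}
Bednorz, W., Martynek, R., Meller, R. (2026).
A Gaussian chain rule proof of the Banach space Hanson Wright bound.
arXiv:2609.23147.

\bibitem{BIK}
Burstein, W., Iosevich, A., Krause, B. (2026).
Fourier ratio and restricted isometry via entropic descent.
arXiv:2609.22568.

\bibitem{DS}
Dai, G., Su, Z. (2024).
Uniform Hanson-Wright type deviation inequalities for $\alpha$-subexponential random vectors.
arXiv:2405.07207.

\bibitem{DSUW}
Dai, G., Su, Z., Ulyanov, V., Wang, H. (2024).
On log-concave-tailed chaoses and the restricted isometry property.
arXiv:2401.14860.

\bibitem{dlPG}
de la Pe\~{n}a, V. H., Gin\'{e}, E. (1999).
\textit{Decoupling: From Dependence to Independence.} Springer, New York.

\bibitem{Dirksen}
Dirksen, S. (2015).
Tail bounds via generic chaining.
\textit{Electron. J. Probab.} \textbf{20(53)} 1--29.

\bibitem{EI}
Eskenazis, A., Ivanisvili, P. (2020).
Polynomial inequalities on the Hamming cube.
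\textit{Probab. Theory Related Fields} \textbf{178} 235--287.

\bibitem{GSS}
G\"{o}tze, F., Sambale, H., Sinulis, A. (2021).
Concentration inequalities for polynomials in $\alpha$-sub-exponential random variables.
\textit{Electron. J. Probab.} \textbf{26(48)} 1--22.

\bibitem{HN}
Hyt\"{o}nen, T., Naor, A. (2013).
Pisier's inequality revisited.
\textit{Studia Math.} \textbf{215} 221--235.

\bibitem{IVV}
Ivanisvili, P., van Handel, R., Volberg, A. (2020).
Rademacher type and Enflo type coincide.
\textit{Ann. of Math.} \textbf{192} 665--678.

\bibitem{KG}
Kekatos, V., Giannakis, G. B. (2011).
Sparse Volterra and polynomial regression models: recoverability and estimation.
\textit{IEEE Trans. Signal Process.} \textbf{59} 5907--5920.

\bibitem{KMR}
Krahmer, F., Mendelson, S., Rauhut, H. (2014).
Suprema of chaos processes and the restricted isometry property.
\textit{Comm. Pure Appl. Math.} \textbf{67} 1877--1904.

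\bibitem{Latala}
Lata{\l}a, R. (2006).
Estimates of moments and tails of Gaussian chaoses.
\textit{Ann. Probab.} \textbf{34} 2315--2331.

\bibitem{OZ}
O'Donnell, R., Zhao, Y. (2016).
Polynomial bounds for decoupling, with applications.
\textit{31st Conference on Computational Complexity}, LIPIcs \textbf{50}.

\bibitem{Pisier}
Pisier, G. (1986).
Probabilistic methods in the geometry of Banach spaces.
\textit{Probability and Analysis}, Lecture Notes in Math. \textbf{1206} 167--241.

\bibitem{RV08}
Rudelson, M., Vershynin, R. (2008).
On sparse reconstruction from Fourier and Gaussian measurements.
\textit{Comm. Pure Appl. Math.} \textbf{61} 1025--1045.

\bibitem{RV13}
Rudelson, M., Vershynin, R. (2013).
Hanson-Wright inequality and sub-gaussian concentration.
\textit{Electron. Commun. Probab.} \textbf{18(82)} 1--9.

\bibitem{Tropp}
Tropp, J. A. (2015).
An introduction to matrix concentration inequalities.
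\textit{Found. Trends Mach. Learn.} \textbf{8} 1--230.

\bibitem{Vershynin}
Vershynin, R. (2020).
Concentration inequalities for random tensors.
\textit{Bernoulli} \textbf{26} 3139--3162.

\bibitem{Zhao}
Zhao, G. (2026).
Fixed splits for Banach-valued chaoses.
arXiv:2612.04243.

\end{thebibliography}
\end{document}
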